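# Estimating Spillover Effects from Sampled Connections without Auxiliary Network Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regressions on sampled networks give biased estimates of spillover effects. When some recorded links are spurious, existing corrections need statistics of the true network, repeated measurements, or a model of the links or their errors. We construct closed-form estimators for randomly assigned treatments that need none of these and allow arbitrary, non-random link errors. They apply if treatment takes at least three values, if the true network is undirected, or if treatment is binary and no link is missing. With binary treatment, a directed network and errors of both kinds, we prove that uniformly consistent estimation is impossible. We give a finite-sample error bound, a matching minimax lower bound for sampled networks of bounded degree, and confidence sets that remain valid under the dependence created by unobserved links.

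**JEL Codes:** C21

## 1 Introduction

Network data are rarely accurate. Surveys cap the number of friends a respondent can name, disclosure rules hide small customers, and group rosters connect people who never interact. A researcher who regresses outcomes on the treatments of sampled neighbours therefore misses some spillovers and records others that do not exist.

Marray (2025) shows that the resulting bias is multiplicative. By Theorem 1 of that paper, $\hat\beta^{\mathrm{OLS}}/(1+\eta)$ is unbiased for the spillover effect $\beta$, where $\eta$ depends on the unobserved links. For randomly assigned treatments, the paper approximates $\eta$ using outside information on true degrees.

We show that the correction can be learned from the sample itself. Suppose each sampled link is either real or spurious, and an unknown share $\pi$ is real. The effect transmitted along a sampled link is then $\beta$ or $0$. Its mean is $\pi\beta$ and its mean square is $\pi\beta^2$. We construct unbiased estimators of both, and take their ratio. Links may be added and deleted in any pattern that does not depend on the realised treatments.

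Theorem 1 bounds the error of this estimator in finite samples, and gives root-$N$ consistency for sparse sampled networks. Theorem 2 provides confidence sets, although the researcher does not know which outcomes share unobserved neighbours. Theorem 3 shows that, for bounded sampled degrees, the error bound is optimal jointly in sample size, effect size, outcome scale and the share of real links. Theorem 4 shows that no estimator works in the case we leave out. The price, relative to Marray (2025), is stronger moment and independence conditions, and correctly recorded weights on the real sampled links.

Our paper belongs to the literature on mismeasured networks that includes Chandrasekhar and Lewis (2016) and Griffith (2022). Lewbel, Qu and Tang (2025) allow errors in both directions. They assume random misclassification and learn its rates from two measures, or from the two directed reports of an undirected link. Zhang (2020) and Li, Sussman and Kolaczyk (2021) also use multiple measurements. Boucher and Houndetoungan (2025) need an estimate of the distribution of the network, and Li, de Paula and Wang (2026) impose low-rank and sparse structure. Tseng (2026) obtains partial identification from aggregated relational data. The closest in aim is Hardy, Heath, Lee and McCormick (2019), who fit a mixture model to one noisy network under a probability model for the link errors. Several of these papers allow richer outcome equations than ours. To our knowledge, none recovers $\beta$ from one network with arbitrary spurious links.

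We borrow several ideas. Our first-moment statistic is a recentred instrument (Borusyak and Hull, 2023) and, up to scale, the indirect-effect estimator of Hu, Li and Wager (2022). Lu, Li and Liu (2024) study it when the true network is a hidden subnetwork of the observed one, and show that doubling a variance estimator makes it conservative. That statistic recovers $\pi\beta$ and not $\beta$. Chen, Hu and Lewbel (2008) and DiTraglia and García-Jimeno (2019) use higher moments to handle a misclassified regressor. In random coefficient models, three regressor values are necessary and sufficient to identify second moments of a slope (Hermann and Holzmann, 2021; Botosaru and Powell, 2026). One of our constructions adapts that argument. The other two use network structure to work with only two values.

Section 2 develops the estimators and confidence sets. Section 3 gives the lower bounds. All proofs are in the appendix.

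## 2 Theory for linear models

### 2.1 Setup

There are $N$ individuals. The true and sampled networks have real adjacency matrices $G=(g_{ij})$ and $H=(h_{ij})$ with zero diagonals. We condition on both throughout. Outcomes are

$$y_i=\beta\sum_j g_{ij}x_j+\epsilon_i, \tag{1}$$

and the researcher observes only $(y,x,H)$.

Let $\mathcal E=\{(i,j):h_{ij}\ne0\}$ be the set of sampled links and $M=|\mathcal E|\ge 1$. A sampled link is *spurious* if $g_{ij}=0$ and *real* otherwise. A link is *missing* if $g_{ij}\neq0=h_{ij}$. Let $c_k$ count the sampled links with endpoint $k$, and put

$$\Delta=\max_k c_k,\qquad n=\frac{(\sum_kc_k)^2}{\sum_kc_k^2}.$$

The effective sample size $n$ satisfies $2M/\Delta\le n\le\min\{N,2M\}$. It equals $N$ when all $c_k$ agree.

**Assumption 1.** Random assignment. The $x_j$ are i.i.d. with law $F_X$, mean $\mu$, variance $\sigma^2>0$ and a finite eighth moment. The vector $x$ is independent of the vector $\epsilon$.

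**Assumption 2.** Sampled weights. For $(i,j)\in\mathcal E$, $g_{ij}\in\{0,h_{ij}\}$. The share $\pi$ of sampled links that are real is positive.

**Assumption 3.** Outcome scale. For some $\kappa<\infty$ and all $(i,j)\in\mathcal E$, $\max\{Ey_i^4,Ey_j^4\}\le\kappa^4h_{ij}^4$.

The first part of Assumption 2 is automatic for unweighted networks. Some condition of this kind is unavoidable, because $(\beta,G)$ and $(a\beta,G/a)$ generate the same data. Missing links may have any weights. Except in Case 4 below, the $\epsilon_i$ may have any means and any dependence, so they can absorb intercepts, covariates and common shocks.

We distinguish four cases.

- **Case 1.** No sampled link is spurious.
- **Case 2.** The support of $F_X$ has at least three points.
- **Case 3.** The true network is undirected: $G=G'$.
- **Case 4.** No link is missing, $x_j\in\{0,1\}$, and the $\epsilon_i$ are independent with mean zero.

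**Example – capped surveys and disclosure thresholds.** These rules only delete links, so they fall under Case 1.

**Example – group membership.** The researcher connects everyone in a village, and true links lie within villages. This is Case 4 for a binary treatment and independent mean-zero errors.

**Example – proximity as a proxy.** Some nearby firms do not interact, and some distant firms do. Case 2 applies if shocks vary in intensity. Case 3 applies if relationships are mutual.

### 2.2 Spurious links obstruct unbiased estimation

The correction in Marray (2025) is driven by

$$E\big[(Hx)'(G-H)x\big]=\mu^2\sum_i\Big(\sum_jh_{ij}\Big)\Big(\sum_j(g_{ij}-h_{ij})\Big)+\sigma^2\sum_{i,j}h_{ij}(g_{ij}-h_{ij}).$$

The feasible estimators in Propositions 3 and 4 of that paper use the first term. Under Assumption 2, the second term vanishes only when no link is spurious.

For instance, let villages have $m+1$ members, each with $d<m$ true links inside the village, and let errors be i.i.d. with mean zero. By the law of large numbers across villages, the degree-corrected estimator converges to

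$$\beta\,\frac{\mu^2md+\sigma^2d}{\mu^2md+\sigma^2m}.$$

With $m=19$, $d=14$, Bernoulli$(0.3)$ treatment and $\beta=0.8$, this is $0.77$.

The next result says what information exact unbiasedness requires. Write $z_j=(x_j-\mu)/\sigma^2$.

**Proposition 1.** Make Assumption 1, with $F_X$ known and of bounded support, and let $\epsilon\sim N(0,I)$. Let $\mathcal G$ be any set of candidate networks. An estimator that is unbiased for all $\beta\in\mathbb R$ and $G\in\mathcal G$ exists if and only if some matrix $(a_{ij})$ satisfies $\sum_{i,j}a_{ij}g_{ij}=1$ for all $G\in\mathcal G$. In that case $\sum_{i,j}a_{ij}y_iz_j$ is unbiased under any integrable error distribution.

If $\pi$ is known, take $a_{ij}=1/(M\pi h_{ij})$ on $\mathcal E$ and zero elsewhere. One aggregate statistic then gives exact unbiasedness. If instead $\mathcal G$ contains networks $G_1$, $G_2$ and $G_1+G_2$, no unbiased estimator exists, linear or otherwise. This is the situation when the researcher does not know how many links are real. We therefore look for unbiased *moments*.

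### 2.3 Bias-corrected estimators

For $(i,j)\in\mathcal E$, let $\theta_{ij}=\beta g_{ij}/h_{ij}$. In Case 2, let $\rho(x)$ be the residual from the population regression of $x^2$ on $(1,x)$, and put $\psi=\rho/E\rho^2$. Then

$$E\psi(x_j)=E\,x_j\psi(x_j)=0,\qquad E\,x_j^2\psi(x_j)=1. \tag{2}$$

Define $U_{ij}=y_iz_j/h_{ij}$ and

$$V_{ij}=\frac1{h_{ij}^2}\times\begin{cases}y_i^2\,\psi(x_j)&\text{in Case 2},\\ y_iy_j\,z_iz_j&\text{in Case 3},\\ y_i^2\,z_j\big(1-\mu\sum_{k\ne j:(i,k)\in\mathcal E}z_k\big)&\text{in Case 4}.\end{cases}$$

Let $\bar U$ and $\bar V$ be their averages over $\mathcal E$.

**Proposition 2.** Make Assumptions 1 and 3. Then $EU_{ij}=\theta_{ij}$ and $\operatorname{Var}\bar U\le C\kappa^2/n$. In Cases 2–4, also $EV_{ij}=\theta_{ij}^2$ and $\operatorname{Var}\bar V\le C\kappa^4/n$. The constant $C$ depends only on $F_X$ and, in Case 4, on $\Delta$.

Under Assumption 2, therefore, $E\bar U=\pi\beta$ and $E\bar V=\pi\beta^2$.

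The researcher need not know $F_X$. It enters only through $\vartheta=E\,t(x_j)$, where $t(x)=(x,x^2,x^3,x^4)'$. Let $\hat U$ and $\hat V$ be the averages computed with $\hat\vartheta=N^{-1}\sum_jt(x_j)$. In Case 1, take the familiar recentred estimator $\hat\beta=\hat U$. In Cases 2–4, take

$$\hat\beta=\hat V/\hat U. \tag{3}$$

Set $\hat\beta=0$ whenever it is undefined.

**Theorem 1.** Make Assumptions 1–3 and let $\beta\ne0$. In each of Cases 1–4, for every $N$ and every $\delta\in(0,1]$,

$$P\left(\Big|\frac{\hat\beta}{\beta}-1\Big|>\delta\right)\le\frac C\delta\cdot\frac{\kappa^2}{\pi\beta^2\sqrt n}. \tag{4}$$

The constant $C$ depends only on $F_X$ and, in Case 4, on $\Delta$.

In particular, $\hat\beta$ is root-$N$ consistent if $\Delta$ and $\kappa$ are bounded and $M/N$, $\pi$ and $|\beta|$ are bounded away from zero. For bounded $\kappa$ and $\Delta$ and fixed $\beta$, it stays consistent when almost all sampled links are spurious, as long as $\pi\sqrt n\to\infty$.

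The true network enters (4) only through $\pi$ and $\kappa$. In Cases 1–3, missing links may make every pair of outcomes dependent.

### 2.4 Asymptotic distribution

Consider a sequence of models indexed by $N$, with $F_X$ fixed.

**Assumption 4.** Regularity. $Ex_j^{16}<\infty$. For a constant $K$, we have $|\beta|\le K$, $\Delta\le K$, $|h_{ij}|\ge1/K$ on $\mathcal E$, and, for all $i$, $E\epsilon_i^8\le K$ and $\sum_j|g_{ij}|\le K$.

Column sums of $G$ are unrestricted. One individual may influence everyone through links the researcher never sees, and $G$ may be dense with weak links.

Following Fieller (1954), we invert a test of the moment $W_e(b,\vartheta)=V_e-bU_e$, $e\in\mathcal E$. Write

$$\hat W_e=W_e(b,\hat\vartheta),\quad S(b)=\sum_e\hat W_e,\quad \hat\gamma=\frac1N\sum_e\partial_\vartheta W_e(b,\hat\vartheta),\quad\hat\ell_k=\hat\gamma'(t(x_k)-\hat\vartheta).$$

The terms $\hat\ell_k$ account for estimating $\vartheta$. Define

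$$\hat\Omega(b)=\begin{cases}2\sum_j\big(\hat\ell_j+\sum_i\hat W_{ij}\big)^2&\text{in Case 2},\\ 4\sum_k\big(|\hat\ell_k|+\sum_{e\ni k}|\hat W_e|\big)^2&\text{in Case 3},\\ \sum_{i\sim k}\big(\hat\ell_i+\sum_j\hat W_{ij}\big)\big(\hat\ell_k+\sum_j\hat W_{kj}\big)&\text{in Case 4}.\end{cases}$$

Inner sums run over sampled links. The last outer sum runs over ordered pairs, with $i\sim k$ if the sets $\{i\}\cup\{j:(i,j)\in\mathcal E\}$ and $\{k\}\cup\{j:(k,j)\in\mathcal E\}$ intersect. The confidence set is

$$\mathcal C=\{b:S(b)^2\le\chi^2_{1,1-\alpha}\,\hat\Omega(b)\}.$$

**Theorem 2.** Make Assumptions 1, 2 and 4, and suppose one of Cases 2–4 holds.

(i) There are $\sigma$-fields $\mathcal F_N$, $\mathcal F_N$-measurable scales $s_N=O_p(1)$ and variables $T_N$ such that $S(\beta)/\sqrt N=T_N+o_p(1)$. The Wasserstein distance between the law of $T_N$ given $\mathcal F_N$ and $N(0,s_N^2)$ is $o_p(1)$.

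(ii) If $\hat\Omega(\beta)/N$ is positive and bounded away from zero in probability, then $\liminf P(\beta\in\mathcal C)\ge1-\alpha$. In Case 4, coverage converges to $1-\alpha$. In Case 2, the statement fails if the factor 2 is replaced by any smaller constant.

(iii) If $\pi|\beta|M/N$ is bounded away from zero, then

$$\sqrt N(\hat\beta-\beta)=\frac{N}{M\pi\beta}\,T_N+o_p(1),$$

and $\mathcal C$ has diameter $O_p(N^{-1/2})$.

The approximating law is a scale mixture of normals, because common shocks and influential individuals can make $s_N$ random. Part (ii) allows $\beta=0$ and $\pi\to0$, so the confidence set is robust to weak identification.

### 2.5 Robustness

The researcher may doubt the weights on real sampled links. The resulting bias is controlled by the errors in those weights alone.

**Proposition 3.** Replace Assumption 2 by the condition that the ratios $g_{ij}/h_{ij}$ on $\mathcal E$ lie in $\{0\}\cup[\lambda_-,\lambda_+]$ and are not all zero, where $\lambda_->0$. In Cases 2–4, Theorem 1 holds with $\beta$ and $\pi$ replaced by

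$$\beta^*=\frac{\sum_e\theta_e^2}{\sum_e\theta_e},\qquad\pi^*=\frac{(\sum_e\theta_e)^2}{M\sum_e\theta_e^2}.$$

Moreover, $\lambda_-\le\beta^*/\beta\le\lambda_+$.

If true weights are within ten percent of recorded weights, the estimand is within ten percent of $\beta$, however many links are spurious or missing.

## 3 Limits to bias correction

### 3.1 The rate is optimal

**Theorem 3.** Let $|x_j|\le R$, and let $H$ be any unweighted sampled network. Fix $\kappa>0$, $0<b\le\kappa/(4R\Delta)$ and $480/M\le\pi_0\le1/2$. Let $\mathcal P$ be the set of models satisfying Assumptions 1–3 with $\beta\in[b,2b]$, $\pi\ge\pi_0$, no missing links, i.i.d. centred normal errors, and $G$ symmetric if $H$ is. There is $c>0$, depending only on $R$ and $\Delta$, such that every estimator $\tilde\beta$ satisfies

$$\sup_{P\in\mathcal P}P\left(\Big|\frac{\tilde\beta}{\beta}-1\Big|\ge c\min\Big\{1,\frac{\kappa^2}{\pi_0b^2\sqrt n}\Big\}\right)\ge\frac13 .$$

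For bounded $\Delta$ this matches (4) in Cases 2 and 4, and in Case 3 when $H$ is symmetric.

The theorem also measures the value of auxiliary data. If $\pi$ is known, $\bar U/\pi$ has relative error of order at most $\kappa/(\pi|\beta|\sqrt n)$. Not knowing $\pi$ multiplies this by $\kappa/|\beta|$, and leaves the power of $n$ unchanged. Collecting network statistics is thus most useful when spillovers are small relative to outcomes.

### 3.2 The remaining case

**Theorem 4.** Let $x_j\sim\text{Bernoulli}(p)$ for any $p\in(0,1)$, and let $H$ be the directed cycle. Let $\mathcal P_N$ be the set of models satisfying Assumptions 1, 2 and 4 with $G$ unweighted, $\beta\in\{1,2\}$, $\pi\ge1/3$ and independent mean-zero errors. If $K$ is large enough in terms of $p$, then

$$\liminf_{N\to\infty}\ \inf_{\tilde\beta}\ \sup_{P\in\mathcal P_N}P(|\tilde\beta-\beta|\ge1/2)>0 .$$

As elsewhere in the paper, error distributions may differ across individuals.

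Theorems 1 and 4 give a dichotomy. With three or more treatment values, no restriction on the direction of links or the kind of link error is needed. With a zero-one treatment, any one of three restrictions suffices: no spurious links, no missing links, or symmetry. Without any of them, $\beta$ cannot be estimated uniformly consistently. An experimenter who trusts (1) can avoid this case by adding an intermediate dose.

## 4 Conclusion

Under random assignment, the data used to estimate a spillover effect usually also contain what is needed to correct for link errors. A ratio of two link averages recovers the effect at the optimal rate on sparse sampled networks, and supports valid inference.

Our arguments use the linearity of (1) and a common coefficient $\beta$. They do not cover outcomes that feed back through the network, or treatments targeted on network position. Both are natural next steps.

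# Appendix

## A1 Proofs

Write $E_k$ for integration over $x_k$ with everything else held fixed. A variable $f$ is *centred at $k$* if $E_kf=0$. It has *order $q$* if, given $\epsilon$, it is a sum of square-integrable functions of at most $q$ treatments each.

**Lemma A1.** If each $\xi_k$ has order $q$ and is centred at $k$, then $E(\sum_k\xi_k)^2\le q\sum_kE\xi_k^2$. If $q=3$ and the third-order Hoeffding components of different $\xi_k$ are orthogonal, the constant can be taken to be 2.

*Proof.* Condition on $\epsilon$, and let $\xi_k=\sum_A\xi_{k,A}$ be the orthogonal Hoeffding decomposition over sets $A$ of coordinates. The component $\xi_{k,A}$ vanishes unless $k\in A$ and $|A|\le q$. Hence

$$E\Big(\sum_k\xi_k\Big)^2=\sum_AE\Big(\sum_{k\in A}\xi_{k,A}\Big)^2\le\sum_A|A|\sum_{k\in A}E\xi_{k,A}^2 .$$

Under the extra hypothesis, the factor $|A|$ can be replaced by 1 when $|A|=3$. ∎

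We use two standard results.

*Normal approximation* (Ross, 2011, Section 3.2). Let $X_k$ be mean-zero variables with a dependency graph whose neighbourhoods have size at most $D$, and let $v^2=\operatorname{Var}\sum_kX_k>0$. For an absolute constant $C$,

$$d_W\Big(\sum_kX_k/v,\ N(0,1)\Big)\le C\frac{D^2}{v^3}\sum_kE|X_k|^3+C\frac{D^{3/2}}{v^2}\Big(\sum_kEX_k^4\Big)^{1/2}. \tag{A-1}$$

*Testing bounds* (Tsybakov, 2009, Chapter 2). For any test between two laws, the two error probabilities sum to at least $1-\sqrt{\mathrm{KL}/2}$, and to at least $\frac12e^{-\mathrm{KL}}$.

### Proof of Proposition 1

Since $Ey_iz_j=\beta g_{ij}$, the condition is sufficient.

Conversely, let $\tilde\beta$ be unbiased. Let $E_0$ denote expectation at $\beta=0$, which does not depend on $G$. For each $G\in\mathcal G$,

$$\beta=E_0\big[\tilde\beta\exp(\beta y'Gx-\beta^2|Gx|^2/2)\big].$$

Integrability at $\beta=\pm1$ and boundedness of $x$ give $E_0|\tilde\beta|e^{|y'Gx|}<\infty$. We may therefore differentiate at $\beta=0$, which yields $E_0[\tilde\beta\,y'Gx]=1$. The left side is a linear functional on the span of $\mathcal G$. Any linear extension to all matrices has the form $\sum a_{ij}g_{ij}$. ∎

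### Proof of Proposition 2

Fix $(i,j)\in\mathcal E$ and write $\theta=\theta_{ij}$. We have

$$u:=y_i/h_{ij}=r+\theta(x_j-\mu),$$

where $r$ involves neither $x_i$ nor $x_j$. In Case 3, symmetry also gives $u^\dagger:=y_j/h_{ij}=r^\dagger+\theta(x_i-\mu)$, with $r^\dagger$ free of $x_i$ and $x_j$. Put $U^\dagger_{ij}=u^\dagger z_i$.

*Means.* Clearly $E_jU_{ij}=\theta$. In Case 2, $u^2$ is a quadratic in $x_j$ with leading coefficient $\theta^2$, so (2) gives $E_jV_{ij}=\theta^2$.

In Case 3, $V_{ij}=U_{ij}U^\dagger_{ij}$, the factor $U_{ij}^\dagger$ is free of $x_j$, and $E_iU^\dagger_{ij}=\theta$. Thus

$$V_{ij}-\theta^2=(U_{ij}-\theta)U^\dagger_{ij}+\theta(U^\dagger_{ij}-\theta), \tag{A-2}$$

where the first term is centred at $j$ and the second at $i$.

In Case 4, let $w=z_j(1-\mu\sum_{k\ne j}z_k)$, with the sum over sampled neighbours of $i$. For sampled neighbours $k\neq l$, independence gives

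$$Ew=0,\qquad Ex_kw=\mathbf 1\{k=j\},\qquad Ex_kx_lw=0.$$

For the last identity, the expectation is $\mu-\mu$ if $j\in\{k,l\}$, and contains the factor $Ez_j=0$ otherwise. Only sampled neighbours enter $y_i$. Expanding $y_i^2$ and using $x_k^2=x_k$ and $E\epsilon_i=0$ gives $Ey_i^2w=\beta^2g_{ij}^2$.

*Moments.* Jensen's inequality gives $\|r\|_4\le\kappa$. Also $\theta^2\sigma^2\le Eu^2$, so

$$|\theta|\le\kappa/\sigma. \tag{A-3}$$

Since $r$ is independent of $x_j$, the *factors* $u$ and $ux_j$ have $L^4$ norm at most $C\kappa$. In Case 3, so do the factors $u^\dagger$ and $u^\dagger x_i$.

Now $U_{ij}$ is a linear combination of factors. Likewise, $V_{ij}$ is a linear combination of products of two factors, multiplied in Case 4 by $1$, $\sum_{k\ne j}1$ or $\sum_{k\neq j}x_k$. Call these the *basic terms* of $U_{ij}$ and $V_{ij}$. Their $L^2$ norms are at most $C\kappa$ and $C\kappa^2$ respectively. Their coefficients do not depend on the link, and are smooth functions of $\vartheta$ near its true value.

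*Variances.* Each $U_{ij}-\theta_{ij}$ has order 2 and is centred at $j$. Group these terms by their centre. The group at $k$ has at most $c_k$ members, so Lemma A1 gives

$$\operatorname{Var}\bar U\le C\kappa^2\sum_kc_k^2/M^2=4C\kappa^2/n.$$

The same argument applies to $V_{ij}-\theta_{ij}^2$ in Case 2, with order 3. It applies to the two terms of (A-2) in Case 3, with order 4.

In Case 4, $V_{ij}$ depends only on $\epsilon_i$ and the treatments of the sampled neighbours of $i$. It is therefore independent of all but at most $\Delta^3$ of the $V_e$. So $\operatorname{Var}\bar V\le C\kappa^4/M\le2C\kappa^4/n$. ∎

### Proofs of Theorem 1 and Proposition 3

Fix a closed ball around $\vartheta$ on which the coefficients of the basic terms are smooth. Let $\mathcal A$ be the event that $\hat\vartheta$ lies in it. Since $E|\hat\vartheta-\vartheta|^2\le C/N$, we have $P(\mathcal A^c)\le C/N$.

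On $\mathcal A$, $|\hat V-\bar V|$ is at most $C|\hat\vartheta-\vartheta|$ times a sum of averages of absolute basic terms. The same holds for $|\hat U-\bar U|$. The Cauchy–Schwarz inequality, Proposition 2 and $n\le N$ give

$$E|\hat U-\pi\beta|\mathbf 1_{\mathcal A}\le\frac{C\kappa}{\sqrt n},\qquad E|\hat V-\pi\beta^2|\mathbf 1_{\mathcal A}\le\frac{C\kappa^2}{\sqrt n}. \tag{A-4}$$

If $\hat U$ and $\hat V$ both have relative error at most $\delta/4$, their ratio has relative error at most $\delta$. By Markov's inequality, the probability in (4) is at most

$$\frac CN+\frac{C\kappa}{\delta\pi|\beta|\sqrt n}+\frac{C\kappa^2}{\delta\pi\beta^2\sqrt n}.$$

Some link is real, so (A-3) gives $|\beta|\le\kappa/\sigma$. The last term therefore dominates up to a constant. Case 1 needs only the bound on $\hat U$, with $\pi=1$.

For Proposition 3, note that Proposition 2 did not use Assumption 2. It gives $E\bar U=\pi^*\beta^*$ and $E\bar V=\pi^*\beta^{*2}$, with $0<\pi^*\le1$. The nonzero $\theta_e$ share a sign, so $\beta^*$ is a convex combination of them. Hence $\beta^*/\beta\in[\lambda_-,\lambda_+]$ and $|\beta^*|\le\kappa/\sigma$. The argument above then applies unchanged. ∎

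### Proof of Theorem 2

Set $b=\beta$ and $W_e=W_e(\beta,\vartheta)$.

*Step 1: linearisation.* Assumption 4 bounds $\|y_i\|_8$. The decomposition $u=r+\theta(x_j-\mu)$ then bounds the factors in $L^8$, and hence the basic terms in $L^4$. Since $M\le KN$ and $\hat\vartheta-\vartheta=O_p(N^{-1/2})$, Taylor's theorem gives

$$S(\beta)=\sum_eW_e+\gamma_N'\sum_k(t(x_k)-\vartheta)+O_p(1), \tag{A-5}$$

where $\gamma_N=N^{-1}\sum_e\partial_\vartheta W_e=\hat\gamma+o_p(1)$.

Steps 2–5 treat Cases 2 and 3. In these cases each $W_e$ is centred at a non-random endpoint $k(e)$ of $e$. In Case 2,

$$E_jW_{ij}=\theta_{ij}(\theta_{ij}-\beta)=0,$$

so we take $k(e)=j$. In Case 3, $W_{ij}=U_{ij}(U^\dagger_{ij}-\beta)$. This is centred at $j$ if the link is spurious, and at $i$ if it is real.

*Step 2: removing weak links.* Let $L=\log N$, with $N$ large enough that $L>K$. Put

$$\tilde y_i=y_i-\beta\sum_{k:|g_{ik}|<1/L}g_{ik}(x_k-\mu),$$

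and let $\tilde W_e$ be $W_e$ computed from $\tilde y$. The squares of the removed weights in each row sum to at most $K/L$. The Marcinkiewicz–Zygmund inequality therefore gives $\|y_i-\tilde y_i\|_8\le CL^{-1/2}$.

For $(i,j)\in\mathcal E$, the weight $g_{ij}$ is zero or at least $1/K$ in absolute value. So $y_i-\tilde y_i$ is free of $x_j$, and in Case 3 $y_j-\tilde y_j$ is free of $x_i$. Consequently, each basic term changes by $O(L^{-1/2})$ in $L^4$, and $\tilde W_e$ is still centred at $k(e)$. Lemma A1 gives

$$E\Big(\sum_e(W_e-\tilde W_e)\Big)^2\le CN/L.$$

*Step 3: conditioning on hubs.* Call $k$ a *hub* if $|g_{ik}|\ge1/L$ for more than $L^2$ values of $i$. Each row has at most $KL$ such entries, so there are at most $KN/L$ hubs. Let $I$ be the set of other individuals. Let $\mathcal F_N$ be generated by $\epsilon$ and the treatments of hubs.

Call a family $(f_k)$ *local* if, given $\mathcal F_N$, each $f_k$ depends only on $(x_i,\tilde y_i)$ for $i$ equal to $k$ or joined to $k$ by a sampled link. Each $f_k$ then involves at most $CL$ treatments in $I$. Each such treatment enters at most $CL^2$ members of the family. So a local family has a conditional dependency graph with neighbourhoods of size at most $CL^3$. If also $Ef_k^2\le C$, then

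$$E\Big(\frac1N\sum_k\big(f_k-E[f_k\mid\mathcal F_N]\big)\Big)^2\le\frac{CL^3}N. \tag{A-6}$$

By Step 2 and (A-6), $\gamma_N=\gamma+o_p(1)$, where $\gamma=N^{-1}\sum_eE[\partial_\vartheta\tilde W_e\mid\mathcal F_N]$. Jensen's inequality gives $E|\gamma|^4\le C$. Define

$$\ell_k=\gamma'(t(x_k)-\vartheta),\qquad\xi_k=\ell_k+\sum_{e:k(e)=k}\tilde W_e,\qquad T_N=\frac1{\sqrt N}\sum_{k\in I}\xi_k .$$

The sum of $\xi_k$ over hubs is $O_p(\sqrt{N/L})$. This follows from Lemma A1 for the $\tilde W_e$, and from $\gamma=O_p(1)$ and independence of treatments for the $\ell_k$. By (A-5), $S(\beta)/\sqrt N=T_N+o_p(1)$.

*Step 4: normal approximation.* For $k\in I$, the treatment $x_k$ is independent of $\mathcal F_N$. Hence $E\xi_k^4\le C$ and $\xi_k$ is centred at $k$. Let $s_N^2=E[T_N^2\mid\mathcal F_N]$, which is $O_p(1)$ by Lemma A1.

Apply (A-1) conditionally. The distance between the conditional law of $T_N$ and $N(0,s_N^2)$ is at most $O_p(L^6N^{-1/2})(s_N^{-2}+s_N^{-1})$. It is also at most $2s_N$. Use the first bound when $s_N\ge N^{-1/8}$ and the second otherwise. This proves (i).

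*Step 5: the variance estimator.* Put $f_k=2\xi_k^2$ in Case 2, and $f_k=4(|\ell_k|+\sum_{e\ni k}|\tilde W_e|)^2$ in Case 3. Steps 1–3 give

$$\sum_e(\hat W_e-\tilde W_e)^2+\sum_k(\hat\ell_k-\ell_k)^2=o_p(N),\qquad\sum_{k\notin I}f_k=O_p(N/L).$$

By the Cauchy–Schwarz inequality and (A-6),

$$\hat\Omega(\beta)/N=\omega_N^2+o_p(1),\qquad\omega_N^2=\frac1N\sum_{k\in I}E[f_k\mid\mathcal F_N].$$

We claim that $s_N\le\omega_N$. Apply Lemma A1 given $\mathcal F_N$. In Case 3 the order is 4 and $f_k\ge4\xi_k^2$, which proves the claim.

In Case 2 the order is 3. The component of $\xi_j$ on a triple $\{j,l,m\}$ is a multiple of $\psi(x_j)(x_l-\mu)(x_m-\mu)$. By (2), the components of $\xi_j$, $\xi_l$ and $\xi_m$ on this triple are mutually orthogonal. The lemma therefore holds with constant 2, as claimed.

*Step 6: Case 4.* Take $\mathcal F_N$ trivial and $\gamma=E\gamma_N$. Put $\xi_i=\ell_i+\sum_jW_{ij}$ and $T_N=N^{-1/2}\sum_i\xi_i$. The $\xi_i$ have mean zero and bounded fourth moments, and $\sim$ is a dependency graph for them of bounded degree. The same graph gives $\gamma_N=\gamma+o_p(1)$. So (i) follows as in Step 4.

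The products $\xi_i\xi_k$ with $i\sim k$ have bounded second moments and a dependency graph of bounded degree. Their means sum to $Ns_N^2$. Replacing estimated quantities as in Step 5 gives $\hat\Omega(\beta)/N=\omega_N^2+o_p(1)$ with $\omega_N=s_N$.

*Step 7: coverage and length.* Under the hypothesis of (ii), $1/\omega_N=O_p(1)$. Hence

$$S(\beta)/\hat\Omega(\beta)^{1/2}=T_N/\omega_N+o_p(1).$$

The conditional law of $T_N/\omega_N$ is within $o_p(1)$ of $N(0,s_N^2/\omega_N^2)$, whose variance is at most 1. Let $Z$ be standard normal and $z^2=\chi^2_{1,1-\alpha}$, $z>0$. For every small $a>0$, the upper limit of the non-coverage probability is at most $P(|Z|>z-a)$. Let $a\downarrow0$. When $s_N=\omega_N$, the limit law is standard normal and coverage is exact.

Under the hypothesis of (iii), $M/N$ and $\pi|\beta|$ are bounded away from zero. By (A-4), $\hat U=\pi\beta+O_p(N^{-1/2})$. The expansion follows from $S(b)=M\hat U(\hat\beta-b)$.

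The quantities $\hat W_e$ and $\hat\ell_k$ are affine in $b$, so $|\hat\Omega(b)|\le O_p(N)(1+b^2)$ uniformly in $b$. Every $b\in\mathcal C$ thus satisfies $(b-\hat\beta)^2\le O_p(1/N)(1+b^2)$. Since $\hat\beta=O_p(1)$, the diameter bound follows.

*Step 8: the factor 2 is needed.* Let $x_j$ be uniform on $\{-1,0,1\}$, with $\beta=1$ and $\epsilon=0$. Arrange individuals in a cycle of pairs. Whenever the pair $\{i,i'\}$ follows $\{j,j'\}$, let $y_i=y_{i'}=x_j+x_{j'}$, and sample only $(i,j)$ and $(i',j')$. Here

$$z_j=\tfrac32x_j,\qquad\psi(x)=\tfrac92(x^2-\tfrac23),\qquad x\psi(x)=\tfrac32x.$$

Let $w(x)=(x^2+\frac23)\psi(x)-x(x-\mu)/\sigma^2$, so that $w(x_j)=E[W_{ij}\mid x_j]$ and $\gamma=\partial_\vartheta Ew$. For any law $F$ near $F_X$, we have $\int w\,dF=0$ when $\psi$, $\mu$ and $\sigma$ are computed under $F$. Differentiating in the direction of a point mass gives $\ell_j=-w(x_j)$. Therefore

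$$\xi_j=\tfrac92(x_j^2-\tfrac23)(x_{j'}^2-\tfrac23)+\tfrac32x_jx_{j'}=\xi_{j'}.$$

Different pairs are independent, so $s_N^2=2E\xi_j^2=\omega_N^2>0$. Coverage is asymptotically exact with the factor 2, and too low with any smaller one. ∎

### Proof of Theorem 3

Let $\delta\in(0,1/5]$ be chosen below, and set

$$(\beta_0,q_0)=\big(b,\tfrac32\pi_0\big),\qquad(\beta_1,q_1)=\big(b(1+\delta),\,q_0/(1+\delta)\big).$$

Under prior $a\in\{0,1\}$, let $\beta=\beta_a$ and $\epsilon_i\sim N(0,\kappa^2/16)$. Independently for each unordered pair joined in $H$, keep its sampled links in $G$ with probability $q_a$ and delete them otherwise. Add no other links.

Assumption 3 holds because $\|y_i\|_4\le2bR\Delta+3^{1/4}\kappa/4\le\kappa$. Also $E\pi\ge\frac54\pi_0$ and $\operatorname{Var}\pi\le3\pi_0/M$. By Chebyshev's inequality, each prior puts mass at most $48/(\pi_0M)\le1/10$ outside $\mathcal P$.

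Let $\tau^2=\kappa^2/(16\Delta)$. Suppose the researcher sees $x$ and, for each sampled link, $\beta g_{ij}x_j$ plus independent $N(0,\tau^2)$ noise. Summing over $j$ and adding further noise reproduces the law of $(x,y)$. So it suffices to bound the divergence in this experiment.

Given $x$, the pairs are independent. After division by $\tau$, the observations on one pair have law

$$Q_a=(1-q_a)N(0,I)+q_aN(\beta_av,I)$$

in dimension one or two, where $|v|\le\sqrt2R/\tau$. Note that $2b|v|\le3$.

Let $\phi_m$ be the $N(m,I)$ density. The density of $Q_0$ is at least $\phi_0/4$, and $\int\phi_m\phi_{\tilde m}/\phi_0=e^{m'\tilde m}$. Expanding the exponential gives

$$\chi^2(Q_1\|Q_0)\le4\sum_{k\ge1}\frac{(q_1\beta_1^k-q_0\beta_0^k)^2|v|^{2k}}{k!}.$$

The term $k=1$ vanishes. For $k\ge2$,

$$0\le q_1\beta_1^k-q_0\beta_0^k=q_0b^k\big((1+\delta)^{k-1}-1\big)\le q_0b^k\,2^{k-1}\delta .$$

Hence $\chi^2(Q_1\|Q_0)\le C\pi_0^2\delta^2b^4/\kappa^4$, with $C$ depending on $R$ and $\Delta$.

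There are at most $M\le\Delta n/2$ pairs. Take $\delta=\min\{1/5,\ c_1\kappa^2/(\pi_0b^2\sqrt n)\}$, with $c_1$ small enough that the total Kullback–Leibler divergence is at most $1/50$. By the testing bound, $|\tilde\beta-\beta|\ge b\delta/2$ has probability at least $0.45$ under one of the priors. Discarding the mass outside $\mathcal P$ leaves at least $0.35$. On this event the relative error is at least $\delta/4$. ∎

### Proof of Theorem 4

The sampled links are $(i,i+1)$, modulo $N$. Let $m=\lceil1/(2p)\rceil$, and let $J\in\{0,m\}$ have mean $1/(2p)$. Given $J$, let $\Lambda$ be Binomial$(J,p)$. Then $E\Lambda=1/2$, and $\Lambda$ has full support on $\{0,\dots,m\}$. Let $\Lambda_i'$ and $\Lambda_i''$ be copies of $\Lambda$, and let $\zeta_i$ be Bernoulli$(1/2)$, all independent of each other and of everything else.

To *give $i$ hidden links* means to draw an independent copy $J_i$ of $J$, and link $i$ to $J_i$ individuals chosen uniformly without replacement from outside $\{i,i+1\}$. Write $\Lambda_i$ for the number of them who are treated. We define two priors, each independent across $i$.

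- **Prior I** has $\beta=1$. The sampled link is real, $i$ is given hidden links, and $\epsilon_i=\zeta_i+2\Lambda_i'-\frac32$.
- **Prior II** has $\beta=2$. With probability $\frac12$, the sampled link is real, $i$ has no other links, and $\epsilon_i=\Lambda_i'+2\Lambda_i''-\frac32$. Otherwise the sampled link is spurious, $i$ is given hidden links, and $\epsilon_i=\Lambda_i'-\frac12$.

Given the network, the errors are bounded, independent, mean zero and independent of $x$. Row sums of $G$ are at most $m+1$. The share $\pi$ equals 1 under Prior I and tends to $1/2$ in probability under Prior II. So both priors put mass $1-o(1)$ on $\mathcal P_N$ when $K$ is large.

Under either prior, the $y_i$ are independent given $x$. Suppose first that $\Lambda_i$ is replaced by an independent copy of $\Lambda$. Let $Z$ be an independent variable with the law of $\Lambda_i'+2\Lambda_i''-\frac32$.

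Under Prior I, $y_i$ is then distributed as $x_{i+1}+\zeta_i+Z$. Under Prior II, it is an equal mixture of $2x_{i+1}+Z$ and $1+Z$. Both laws are the equal mixture of $Z$ and $1+Z$ when $x_{i+1}=0$. Both are the equal mixture of $1+Z$ and $2+Z$ when $x_{i+1}=1$. Call this common law $\nu_i$.

Now undo the replacement. The event $|N^{-1}\sum_jx_j-p|\le N^{-1/2}$ has probability at least $3/4$. On this event, comparing at most $m$ draws without replacement with Bernoulli$(p)$ draws gives

$$P(\Lambda_i=l\mid x)=P(\Lambda=l)\big(1+O(N^{-1/2})\big),$$

uniformly in $i$ and $0\le l\le m$. Under both priors, the law of $y_i$ given $x$ therefore has density $1+O(N^{-1/2})$ with respect to $\nu_i$. The $\chi^2$ divergence between the two laws is $O(1/N)$. Summing over $i$, the Kullback–Leibler divergence between the two laws of $y$ given $x$ is at most a constant $C_p$ for large $N$.

Every test between the priors thus has error probabilities summing to at least $\frac38e^{-C_p}$. Apply this to the test that selects Prior II when $\tilde\beta>3/2$. An error implies $|\tilde\beta-\beta|\ge1/2$. Hence the supremum in the theorem is at least $\frac3{16}e^{-C_p}-o(1)$. ∎
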